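\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title{Approximating Uniform Random Rotations by Structured Hadamard Rotations on Nearly Linearly Many Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Products of Walsh--Hadamard transforms and random sign diagonals are the usual fast substitute for a uniform random rotation of $\R^d$. With two stages, one output coordinate has nearly the correct law, while the full output vector does not. We locate the transition between these behaviors, up to logarithmic factors, for every sufficiently large constant number of stages.

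On the positive side, $O(B)$ stages suffice to couple any $d/\log^{30}d$ output coordinates, for any input, to those of a uniform rotation with error $d^{-B}$. This gives joint approximation in Wasserstein-1 distance, in multivariate Kolmogorov distance and over all convex sets. On the negative side, approximation over convex sets fails for $k$ stages at $5kd/\log_2d$ coordinates.

We also compare the matrices themselves. After $O(1/\varepsilon)$ stages, any $d^{1-\varepsilon}$ adaptively chosen linear measurements of polynomial precision have almost the Haar law in total variation. Outside one event of negligible probability, all polynomials of degree $d^{1-\varepsilon}$ have almost their Haar expectations, with relative error, and for this conclusion the number of stages is optimal up to a constant factor. The main tool is a deterministic inequality that turns an uncertainty principle for sparse vectors into a contraction estimate for tensors of nearly linear order.
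\end{abstract}

\section{Introduction}

Many methods for quantization, hashing and sketching begin by rotating their input at random \cite{AilonChazelle,Andoni,DRIVE}. They are easiest to analyze when the rotation $R$ is Haar distributed on the orthogonal group. A dense rotation takes $O(d^2)$ operations to apply, so implementations use the \emph{$k$-stage structured rotation}
\begin{equation}\label{eq:Tdef}
T_k=HD_k\,HD_{k-1}\cdots HD_1
\end{equation}
instead. Here $H$ is the Walsh--Hadamard matrix, normalized to be orthogonal, and the $D_j$ are independent diagonal matrices of random signs. Applying $T_k$ takes $O(kd\log d)$ operations.

Zilca and Mendelson \cite{ZM} compared the laws of $T_2u$ and $Ru$ for a unit vector $u$. They proved that each single coordinate has asymptotically the correct law, and that for $u=e_1$ the two full vectors remain a constant apart in Wasserstein-1 distance. They left open the joint law of several coordinates and the transfer of such estimates to algorithms. Two stages are already insufficient for two coordinates: if $u=(e_1+e_2)/\sqrt2$, two coordinates of $T_2u$ always have the same absolute value. A third stage handles blocks of fixed size \cite{BenBasat}. A wide range remains between fixed blocks and the full vector, and it leads to the question studied here.

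\medskip
\begin{quote}
How much of $T_k$ can be observed before it looks different from $R$?
\end{quote}
\medskip

There are two natural guesses. Central limit theorems and collision arguments stop working near $\sqrt d$ observations. On the other hand, $T_k$ contains $kd$ random bits, which allows for nearly $d$ observations. We show that the second guess is the correct one.

\subsection{What we prove}

Let $X$ and $Y$ consist of the same $m$ coordinates of $\sqrt d\,T_ku$ and $\sqrt d\,Ru$, and let $\Conv(X,Y)$ be the largest difference between the probabilities they give to a convex set. For every fixed $k$ above an absolute constant, uniformly over inputs and choices of coordinates,
\[
\Conv(X,Y)\
\begin{cases}
\le d^{-ck}, & m\le d/\log^{30}d,\\[0.5ex]
\ge \frac12-o(1), & m\ge 5kd/\log_2d.
\end{cases}
\]
In the first range we construct a coupling under which $\|X-Y\|_2\le d^{-ck}$ with probability at least $1-d^{-ck}$. No normalization by $m$ is needed.

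The second result allows many inputs. An observer may make $d^{1-\varepsilon}$ adaptive linear measurements of the matrix, each with noise $d^{-B}$. After $O(B/\varepsilon)$ stages, the transcripts under $T_k$ and $R$ are within $d^{-B}$ in total variation.

The third result concerns polynomials in the matrix entries. After $O(B/\varepsilon)$ stages there is a single event $\mathcal E$, of overwhelming probability, such that
\[
\bigl|\E[f(T_k)\mid\mathcal E]-\E f(R)\bigr|\le d^{-B}\,\E|f(R)|
\qquad\text{whenever }\deg f\le d^{1-\varepsilon}.
\]
We also prove that this requires $\Omega(1/\varepsilon)$ stages.

\subsection{Why this matters}

Marginal bounds control expectations of sums of coordinatewise functions. A total variation bound controls every event that depends on the observed numbers. Thus an algorithm that reads at most $d^{1-\varepsilon}$ numbers from the rotation, to polynomial precision, keeps its Haar guarantees when the rotation is replaced by a bounded number of Hadamard stages. No analysis of the particular algorithm is needed. Section~\ref{sec:implications} gives examples.

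\subsection{Limitations}

Our constants are large and are not optimized. The theorems do not cover the three stages common in practice, and they are asymptotic in $d$. A polylogarithmic gap remains between the positive and negative ranges of $m$. Algorithms that read all $d$ coordinates of a rotated vector fall outside the total variation statement.

\section{Related work}

We group earlier results by the kind of test for which they compare structured and uniform rotations.

\paragraph{Laws of output coordinates}
Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy and Vargaftik \cite{BenBasat} removed the logarithm from the marginal bounds of \cite{ZM}. They also showed that three stages give the asymptotically correct error for every fixed vector-quantization codebook, while two may not. Both papers condition on all but the last diagonal and apply a central limit theorem. The multivariate theorems of Bentkus \cite{Bentkus} and Zhai \cite{Zhai} require, respectively, $m\ll d^{2/7}$ and roughly $m\ll\sqrt d$ for a sum of $d$ vectors in $\R^m$. Our proof uses cancellation across several stages.

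\paragraph{Embeddings}
Much of the literature concerns norm preservation \cite{AilonChazelle,KrahmerWard,Tropp}. Recently, Sun and Xu \cite{SunXu} obtained nearly Gaussian embedding dimensions for arbitrary symmetric sets with three stages. Such results bound the distortion of a sketch without identifying its law.

\paragraph{Polynomial tests and designs}
Alternating random diagonals in two bases were studied as unitary designs by Nakata, Hirche, Koashi and Winter \cite{Nakata}, with sharper bounds by Du, Cheng and Ma \cite{DuChengMa}. Ji, Liu and Song \cite{JLS} proposed a constant number of such rounds as a pseudorandom unitary. The related constant-round constructions of \cite{MPSY,MaHuang} are analyzed for up to about $\sqrt d$ queries. Spectral gap bounds reach any degree $t$, using a number of layers that grows linearly with $t$ \cite{BaerHaah}. For Kac's walk, Pillai, Smith and Vaikuntanathan \cite{PSV} handle degree $t$ with $\widetilde O(dt^2)$ plane rotations. We reach degree $d^{1-\varepsilon}$ with $O(\varepsilon^{-1}d\log d)$ operations.

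\paragraph{Tools}
The reduction to a product of two projections on tensors is as in \cite{Nakata}. Our uncertainty principle follows from a lemma of Rudelson and Vershynin \cite{RV}, and its use for spreading vectors follows Krahmer and Ward \cite{KrahmerWard}. Step~3 in the proof of Theorem~\ref{thm:contraction} adapts the monogamy argument of Tomamichel, Fehr, Kaniewski and Wehner \cite{TFKW}. The comparison of signs with lazy signs in \eqref{eq:lazy} comes from Littlewood--Offord theory \cite{Halasz,KKS}.

\section{Setup and preliminaries}\label{sec:setup}

The dimension $d$ is a power of two. We identify $[d]$ with $\mathbb F_2^{\log_2d}$, so that $H_{ij}=d^{-1/2}(-1)^{i\cdot j}$. The letter $D$, with or without decorations, denotes an independent random sign diagonal. We write $\ip Mg=\tr(M^\top g)$, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $c,C$ denote positive absolute constants. The accuracy exponent $B\ge1$ is fixed, and \emph{$d$ is always sufficiently large in terms of $B$}.

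\subsection{Probability metrics and observers}

For random vectors in $\R^m$, put
\[
\Conv(X,Y)=\sup_{\mathcal K}|\Prob(X\in\mathcal K)-\Prob(Y\in\mathcal K)|,
\]
where $\mathcal K$ ranges over convex Borel sets. Lower orthants are convex, so this dominates the multivariate Kolmogorov distance. We write $W_1$ for Wasserstein-1 distance with Euclidean cost.

An \emph{observer with $m$ measurements and noise $\sigma$} examines a matrix $g\in O(d)$ in $m$ rounds. In round $j$ it chooses $M_j$ with $\fro{M_j}\le1$, as a measurable function of the earlier answers, and receives
\[
y_j=\sqrt d\,\ip{M_j}{g}+\sigma G_j .
\]
The $G_j$ are independent standard normal variables. The \emph{transcript} is $(y_1,\dots,y_m)$. For example, $M_j=e_iu^\top$ reads coordinate $i$ of $\sqrt d\,gu$.

\subsection{Two facts on uniform rotations}

Let $\zeta$ be a coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\R^n$, where $n\ge8$. Its density is at most $1$ everywhere and at least $c$ on $[-1,1]$; see \cite[Section~4]{ZM}. Hence
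\begin{equation}\label{eq:cos-sphere}
\E|\cos(a\zeta)|\le\exp(-c\min\{a^2,1\})\qquad(a\in\R).
\end{equation}
Next, for even $t$,
\begin{equation}\label{eq:haar-moment}
\E\bigl(\sqrt d\,\ip MR\bigr)^t\le\bigl(C\sqrt t\,\fro M\bigr)^t .
\end{equation}
Indeed, if $R$ is the polar factor of a standard Gaussian matrix $G$, then $\E[G\mid R]=c_d\sqrt d\,R$ with $c_d\ge c$, and Jensen's inequality applies.

\subsection{Incoherent matrices and chains}

Set
\[
K=\log^3d,\qquad s=\lfloor d/\log^8d\rfloor .
\]
Call $A\in O(d)$ \emph{incoherent} if
\begin{equation}\label{eq:incoherent}
\|A_{S,S'}\|\le K\sqrt{r/d}\quad\text{whenever }|S|,|S'|\le r,
\qquad\text{and}\qquad
\bigl\|(A_{ij}^2-1/d)_{i,j}\bigr\|\le K/\sqrt d .
\end{equation}
Here $A_{S,S'}$ is a submatrix. The transpose of an incoherent matrix is incoherent. Call a row of a matrix $M$ \emph{light} if its squared norm is at most $\fro M^2/s$. Call $M$ \emph{spread} if its light rows carry at least half of $\fro M^2$. The next two lemmas follow from standard arguments, given in Appendix~\ref{app:aux}.

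\begin{lemma}\label{lem:incoherent}
The matrix $HDH$ is incoherent with probability at least $1-e^{-\log^5d}$.
\end{lemma}

\begin{lemma}\label{lem:spread}
If $A$ is incoherent and $M$ is a fixed matrix with $d$ rows, then $ADM$ is spread with probability at least $1-e^{-s}$.
\end{lemma}

A \emph{chain of length $n$} is a random matrix
\begin{equation}\label{eq:chain}
V=U\,D^{(n)}A_nD^{(n-1)}\cdots D^{(1)}A_1D^{(0)}\,U',
\end{equation}
with fixed $U,U'\in O(d)$ and fixed incoherent $A_1,\dots,A_n$. By conditioning, a chain is a mixture of chains of any smaller length.

Let $k\ge2n+1$, and let $\mathcal E_n$ be the event that $HD_2H,HD_4H,\dots,HD_{2n}H$ are incoherent. Given $\mathcal E_n$, the matrix $T_k$ is a mixture of chains of length $n$ with $U'=I$. We always take $n\le CB\log d$, so
\begin{equation}\label{eq:event}
\Prob(\mathcal E_n)\ge1-e^{-\log^4d}.
\end{equation}

We also use two elementary tail bounds. A sum of independent variables in $[0,a]$ with total mean $b$ is below $b/2$ with probability at most $e^{-b/(8a)}$, by Chernoff's inequality. For the second bound, let $\|v\|_{(r)}$ be the Euclidean norm of the $r$ entries of $v$ that are largest in absolute value. For fixed $U\in O(d)$,
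\begin{equation}\label{eq:net}
\Prob\bigl(\|UDv\|_{(r)}>a\bigr)\le(5d)^r\exp\bigl(-a^2/(8\|v\|_\infty^2)\bigr).
\end{equation}
This follows from Hoeffding's inequality and a $1/2$-net in each $r$-dimensional coordinate subspace.

\section{Positive results: joint approximation}\label{sec:positive}

Let $u$ be a unit vector and let $Q$ be an $m\times d$ matrix with orthonormal rows, for instance a selection of $m$ coordinates. Put
\[
X=\sqrt d\,QT_ku,\qquad Y=\sqrt d\,QRu .
\]

\begin{theorem}[Many-coordinate approximation]\label{thm:coordinates}
Let $k\ge CB$ and $m\le d/\log^{30}d$. For every $u$ and $Q$ there is a coupling with
\[
\Prob\bigl(\|X-Y\|>d^{-B}\bigr)\le d^{-B}.
\]
Moreover, $W_1(X,Y)\le d^{-B}$ and $\Conv(X,Y)\le d^{-B}$.
\end{theorem}

\begin{theorem}[Adaptive measurements]\label{thm:adaptive}
Let $m\le d/\log^{30}d$ and $k\ge CB\log d/\log(d/m)$. For every observer with $m$ measurements and noise $d^{-B}$, the transcripts under $T_k$ and $R$ are within $d^{-B}$ in total variation.
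\end{theorem}

\begin{theorem}[Polynomial tests]\label{thm:polynomial}
Let $1\le t\le d/\log^{13}d$ and $k\ge CB\log d/\log(d/t)$. There is an event $\mathcal E$, determined by the signs and of probability at least $1-e^{-\log^4d}$, such that
\[
\bigl|\E[f(T_k)\mid\mathcal E]-\E f(R)\bigr|\le d^{-B}\,\E|f(R)|
\]
for every polynomial $f$ of degree at most $t$ in the matrix entries.
\end{theorem}

\subsection{Interpretation}

The law of $T_k$ is discrete, so a total variation statement needs some noise or rounding. The entries of $T_k$ are integer multiples of $d^{-k/2}$. The linear dependence of $k$ on $B$ in the first two theorems is therefore necessary.

The event $\mathcal E$ is also necessary once $t$ is much larger than $k\sqrt d$. Let $d$ be a power of four, and let $u$ be the normalized indicator of a self-dual subspace of $\mathbb F_2^{\log_2d}$. Then $Hu=u$ and $u$ has $\sqrt d$ nonzero entries, so $T_ku=u$ with probability at least $2^{-k\sqrt d}$. For even $t$, however, the Haar expectation of $\ip u{gu}^t$ is at most $(t/d)^{t/2}$. Theorem~\ref{thm:polynomial} shows that removing one rare event removes every obstruction of this kind.

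\subsection{Proof roadmap}

\noindent\textbf{Step 1: contract traceless tensors.}
Averaging over a sign diagonal forces the indices of a tensor to occur in pairs. We show that a traceless tensor paired in one basis is almost orthogonal to all tensors paired in an incoherent basis. A term-by-term sum over pairings would lose too much at orders above $\sqrt d$. We instead group pairings by the scale at which the two partners of a position separate.

\smallskip
\noindent\textbf{Step 2: represent moments by a density.}
Iterating the contraction shows that a chain has the same moments, up to high degree, as a density uniformly close to $1$ on $O(d)$.

\smallskip
\noindent\textbf{Step 3: reach fine scales.}
Moments control only low frequencies of the characteristic function. Further stages reduce high frequencies to lower ones. For a single input, the group structure of $H$ lets us do this with $O(B)$ stages.

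\smallskip
\noindent\textbf{Step 4: invert.}
Fourier inversion bounds the density of the transcript pointwise, and a pointwise bound is unaffected by adaptivity.

\subsection{Contraction of traceless tensors}

View a tensor in $(\R^d)^{\otimes\ell}$ as a function on words $x\in[d]^\ell$. It is \emph{traceless} if its contraction over every two positions is zero. The traceless tensors form an $O(d)$-invariant subspace. The operator $P=\E D^{\otimes\ell}$ is the orthogonal projection onto tensors supported on \emph{even} words, those in which each letter occurs an even number of times.

\begin{theorem}[Contraction]\label{thm:contraction}
If $A$ is incoherent and $\ell\ge1$, then the norm of $PA^{\otimes\ell}P$ on traceless tensors is at most $(CK^2\ell/d)^{c\ell}$.
\end{theorem}

The \emph{pairing} of an even word joins the first occurrence of each letter to the second, the third to the fourth, and so on. If some of these pairs are deleted, the pairing of the remaining word consists of the remaining pairs. We write $\pi(a)$ for the partner of position $a$ in a pairing $\pi$. For $\phi=P\phi$, let $\phi_\pi$ be the restriction of $\phi$ to words with pairing $\pi$. The decomposition $\phi=\sum_\pi\phi_\pi$ is orthogonal.

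Let $\Omega$ be the orthogonal projection of $\R^d\otimes\R^d$ onto the line through $\sum_ie_i\otimes e_i$. For a set $I$ of positions and an injection $\mu:I\to[\ell]\setminus I$, let $\Omega_\mu$ apply $\Omega$ to each pair $(a,\mu(a))$. Tracelessness enters only through the next lemma.

\begin{lemma}\label{lem:trace}
Let $\ell\le d$, let $\phi=P\phi$ be a traceless unit tensor, and let $|I|=j$. For each $\mu$, the vectors $\Omega_\mu\phi_\pi$ with $\pi|_I=\mu$ are mutually orthogonal, and
\[
\sum_\mu\ \sum_{\pi:\,\pi|_I=\mu}\|\Omega_\mu\phi_\pi\|^2\le24^j(\ell/d)^{j/2}.
\]
\end{lemma}

\begin{proof}
In every word in the support of $\Omega_\mu\phi_\pi$, the letters outside $I\cup\mu(I)$ have the pairing induced by $\pi$. This proves orthogonality.

Fix $\mu$ and a word $y$ on the positions outside $I\cup\mu(I)$. For $z\in[d]^j$, let $x(z)$ be the word that extends $y$ and has the letter $z_i$ at both positions of the $i$th pair of $\mu$. Let $f(z)$ be the indicator that $x(z)$ is even and its pairing extends $\mu$. The sum to be bounded equals
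\[
\sum_{\mu,y}d^{-j}\Bigl(\sum_z\phi(x(z))f(z)\Bigr)^2 .
\]
By tracelessness, $\phi(x(z))$ sums to zero in each $z_i$. We may therefore replace $f$ by
\[
\tilde f(z)=\E_{z'}\sum_{S\subseteq[j]}(-1)^{|S|}f(z^S).
\]
Here $z'$ is uniform on $[d]^j$, and $z^S$ agrees with $z'$ on $S$ and with $z$ elsewhere.

The value of $f$ depends only on which positions carry equal letters. Suppose that for some $i$, neither $z_i$ nor $z_i'$ occurs in $y$ or among the $z_h,z_h'$ with $h\ne i$. Then the alternating sum vanishes. Otherwise, at least $j/2$ entries of the list $z_1,\dots,z_j,z_1',\dots,z_j'$ are \emph{repeats}, meaning that they occur in $y$ or earlier in the list. If $\nu$ is the number of repeats, it follows that
\[
\tilde f(z)^2\le4^j(\ell/d)^{j/2}\,\E_{z'}(d/\ell)^{\nu}.
\]

For a word $x$, let $w(x)$ be the number of injections $\mu':I\to[\ell]\setminus I$ with $x_{\mu'(a)}=x_a$ for all $a\in I$. The word $x$ arises from exactly $w(x)$ triples $(\mu,y,z)$. Hence
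\[
\sum_{\mu,y,z}\frac{\phi(x(z))^2}{w(x(z))}\le1 .
\]
By Cauchy--Schwarz, it suffices to prove $\E_z[w(x(z))\tilde f(z)^2]\le24^j(\ell/d)^{j/2}$ for uniform $z$.

We have $w(x(z))=\prod_i(1+n_i)$, where $n_i$ counts the occurrences of $z_i$ in $y,z_1,\dots,z_{i-1}$. Reveal the list one entry at a time. At most $\ell$ letters are present at each step. Thus the factor contributed by $z_i$ to $w(x(z))(d/\ell)^\nu$ has conditional mean at most $1+(d/\ell)(2\ell/d)=3$. The factor contributed by $z_i'$ has conditional mean at most $2$. Therefore $\E[w(x(z))(d/\ell)^\nu]\le6^j$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
We may assume that $\ell$ is even and that $K^2\ell/d$ is below a small absolute constant; otherwise the claim is trivial. It suffices to bound $\ip\phi\psi$, where $\phi=P\phi$ is a traceless unit tensor and $\psi$ is a unit tensor in the range of $A^{\otimes\ell}P$. In the basis $Ae_1,\dots,Ae_d$, the tensor $\psi$ is supported on even words. Decompose it as $\sum_{\pi'}\psi_{\pi'}$ in that basis.

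\smallskip
\noindent\textbf{Step 1: separate a set of positions from its partners.}
Call a position \emph{opening} for a pairing if it precedes its partner. Split $\sum_{\pi,\pi'}\ip{\phi_\pi}{\psi_{\pi'}}$ into at most $4^\ell$ sums according to the opening positions of $\pi$ and of $\pi'$. From now on we consider one such sum. The two sets of opening positions divide $[\ell]$ into four classes. Let $\mathcal A$ be the largest. Then $|\mathcal A|\ge\ell/4$, and both partners of every $a\in\mathcal A$ lie outside $\mathcal A$.

\smallskip
\noindent\textbf{Step 2: introduce scales.}
Let $r_0\in[\ell,2\ell)$ be a power of two. Given $r_h$, put $\kappa_h=K^2r_h/d$. If $r_h>1$, let $q_h$ be the largest power of two not exceeding $\min\{r_h,\kappa_h^{-1/32}\}$, and put $r_{h+1}=r_h/q_h$. The process stops at $r_L=1$. Since $\kappa_0$ is small, $q_h\ge\kappa_h^{-1/64}$ at every step except possibly the last. Thus
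\begin{equation}\label{eq:scales}
\kappa_h\le\kappa_0^{\gamma^h}\quad(h<L),\qquad\gamma=65/64 .
\end{equation}
The \emph{cells of level $h$} are the dyadic intervals of positions of length $r_h$. For $h<L$, each has $q_h$ numbered children of level $h+1$.

The \emph{level} of $a\in\mathcal A$ for $(\pi,\pi')$ is the largest $h$ such that $\pi(a)$ and $\pi'(a)$ lie in the same cell of level $h$. For $\mathbf h:\mathcal A\to\{0,\dots,L\}$, let $\Sigma(\mathbf h)$ be the part of our sum in which the levels are given by $\mathbf h$. Fix $h$, and put $J=\mathbf h^{-1}(h)$ and $j=|J|$. We claim that
\begin{equation}\label{eq:one-level}
|\Sigma(\mathbf h)|\le12^\ell\delta_h^{\,j},
\qquad\text{where}\quad
\delta_h=\kappa_h^{1/16}\ \ (h<L),\qquad\delta_L=\kappa_0^{1/4}.
\end{equation}

We first remove the conditions on positions outside $J$. The indicator that $a$ has a prescribed level is a difference of at most two indicators that $\pi(a)$ and $\pi'(a)$ share a cell. Each such indicator equals $\E[\chi(\pi(a))\chi(\pi'(a))]$, where $\chi$ assigns independent signs to the cells of that level. Use independent signs for different $a$. At the cost of a factor $2^\ell$, it then suffices to bound the sum that keeps only the conditions on $J$, with each $\phi_\pi$ and each $\psi_{\pi'}$ multiplied by an arbitrary sign. Call this sum $\Sigma'$.

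\smallskip
\noindent\textbf{Step 3: distinct partners.}
Suppose $h<L$. For $a\in J$, the two partners lie in different children $F_a,F_a'$ of one cell of level $h$. Fix the numbers of these children for all $a\in J$. There are at most $q_h^{2j}\le\kappa_h^{-j/16}$ choices. What remains is a sum $\sum_{\mathbf c}\ip{\phi^{\mathbf c}}{\psi^{\mathbf c}}$ over the list $\mathbf c$ of parent cells. Here $\phi^{\mathbf c}$ is the signed sum of the $\phi_\pi$ with $\pi(a)\in F_a$ for all $a\in J$, and $\psi^{\mathbf c}$ is defined likewise using $F_a'$. Both $\sum_{\mathbf c}\|\phi^{\mathbf c}\|^2$ and $\sum_{\mathbf c}\|\psi^{\mathbf c}\|^2$ are at most $1$.

Fix $\mathbf c$. By averaging over colorings, we can color the cells of level $h+1$ red and blue so that
\[
J'=\{a\in J:\ F_a\text{ is red and }F_a'\text{ is blue}\}
\]
has at least $j/4$ elements. Let $\Lambda$ project onto the words in the standard basis in which, for every $a\in J'$, the letter at $a$ also occurs in $F_a\setminus\mathcal A$. Define $\Lambda'$ in the same way in the basis $(Ae_i)$, using $F_a'\setminus\mathcal A$. Then $\Lambda\phi^{\mathbf c}=\phi^{\mathbf c}$ and $\Lambda'\psi^{\mathbf c}=\psi^{\mathbf c}$.

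Use the standard basis at the red positions outside $\mathcal A$, and the basis $(Ae_i)$ at the blue positions outside $\mathcal A$. Both projections are block diagonal with respect to the letters at these positions. In each block, $\Lambda\Lambda'$ is a tensor product over $\mathcal A$. At $a\in J'$ its factor has norm $\|A_{S,S'}\|$ for two sets of size at most $r_h$, and the other factors are identities. By \eqref{eq:incoherent},
\[
\|\Lambda\Lambda'\|\le\kappa_h^{|J'|/2}\le\kappa_h^{j/8}.
\]
Cauchy--Schwarz in $\mathbf c$ now gives $|\Sigma'|\le\kappa_h^{-j/16}\kappa_h^{j/8}=\delta_h^{\,j}$.

\smallskip
\noindent\textbf{Step 4: common partners.}
Suppose $h=L$, so that $\pi|_J=\pi'|_J$. Then $\Sigma'=\sum_\mu\ip{\phi^\mu}{\psi^\mu}$, where $\phi^\mu$ and $\psi^\mu$ are the signed sums of the components whose pairings restrict to $\mu$ on $J$.

Let $\Pi$ and $\Pi'$ project onto the spans of the vectors $e_i\otimes e_i$ and $Ae_i\otimes Ae_i$, respectively. On each pair $(a,\mu(a))$, the projection $\Pi$ fixes $\phi^\mu$ and $\Pi'$ fixes $\psi^\mu$. Since $\sum_iAe_i\otimes Ae_i=\sum_ie_i\otimes e_i$, the second condition in \eqref{eq:incoherent} says that $\|\Pi\Pi'-\Omega\|\le K/\sqrt d$. Insert $\Pi\Pi'=\Omega+(\Pi\Pi'-\Omega)$ on each pair and expand. Cauchy--Schwarz and Lemma~\ref{lem:trace} give
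\begin{align*}
|\Sigma'|
&\le\sum_{I\subseteq J}\Bigl(\frac K{\sqrt d}\Bigr)^{j-|I|}
\Bigl(\sum_\mu\|\Omega_{\mu|_I}\phi^\mu\|^2\Bigr)^{1/2}\\
&\le\Bigl(\frac K{\sqrt d}+\sqrt{24}\,(\ell/d)^{1/4}\Bigr)^j\le(6\delta_L)^j .
\end{align*}
The orthogonality in Lemma~\ref{lem:trace} ensures that the signs and the omitted pairings do not affect this bound. This proves \eqref{eq:one-level}.

\smallskip
\noindent\textbf{Step 5: sum over levels.}
Put $\alpha_L=1/2$ and $\alpha_h=c_1\gamma^{-h/2}$ for $h<L$, with an absolute constant $c_1>0$ small enough that $\sum_h\alpha_h\le1$. The bound \eqref{eq:one-level} holds for every $h$, so
\[
|\Sigma(\mathbf h)|\le12^\ell\prod_h\delta_h^{\alpha_h|\mathbf h^{-1}(h)|}.
\]
Summing over $\mathbf h$ and using \eqref{eq:scales}, we obtain
\[
\sum_{\mathbf h}|\Sigma(\mathbf h)|
\le12^\ell\Bigl(\kappa_0^{1/8}+\sum_{h\ge0}\kappa_0^{c_1\gamma^{h/2}/16}\Bigr)^{|\mathcal A|}
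\le12^\ell\kappa_0^{c\ell}
\]
for small $\kappa_0$. With the factor $4^\ell$ from Step~1 and $\kappa_0\le2K^2\ell/d$, this proves the theorem.
\end{proof}

\subsection{Proof of the polynomial bound}

The \emph{degree} of an irreducible representation of $O(d)$ is the least $\ell$ for which it occurs in $(\mathbb C^d)^{\otimes\ell}$. It then occurs among the traceless tensors, because their orthogonal complement is a sum of copies of $(\mathbb C^d)^{\otimes(\ell-2)}$. The polynomials of degree at most $t$ on $O(d)$ are spanned by the matrix coefficients of the irreducible representations of degree at most $t$.

We treat two cases together. In the \emph{full case}, $\mathcal R$ is the set of all irreducible unitary representations. In the \emph{spherical case}, $\mathcal R$ consists of the spaces of spherical harmonics, that is, of symmetric traceless tensors. The coefficients of the latter, up to degree $t$, suffice to express all polynomials of degree at most $t$ in $gu$, for any fixed $u$.

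For a random $V\in O(d)$, define the real polynomial
\[
\rho_j(g)=\sum_{\lambda\in\mathcal R,\ \deg\lambda\le j}(\dim\lambda)\,\tr\bigl(\E[\lambda(V)]\,\lambda(g)^*\bigr).
\]
By Schur orthogonality,
\begin{equation}\label{eq:represent}
\E f(V)=\E[f(R)\rho_j(R)]
\end{equation}
for every $f$ spanned by coefficients of representations in $\mathcal R$ of degree at most $j$.

\begin{lemma}\label{lem:density}
Let $t\le d/\log^{13}d$, and let $V$ be a mixture of chains of length $n$. Assume $n\ge CB\log d/\log(d/t)$ in the full case and $n\ge CB$ in the spherical case. Then, for $1\le j\le t$,
\[
\|\rho_j-1\|_\infty\le d^{-B},\qquad\|\rho_t-\rho_j\|_\infty\le e^{-2j}.
\]
In particular, $\rho_j$ is a probability density with respect to Haar measure.
\end{lemma}

\begin{proof}
For $\ell\le t$ we have $CK^2\ell/d\le(\ell/d)^{1/2}$. For a chain, $\E V^{\otimes\ell}$ is a product of two isometries and the $n$ operators $PA_i^{\otimes\ell}P$. Theorem~\ref{thm:contraction} therefore gives
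\[
\|\E\lambda(V)\|\le(\ell/d)^{cn\ell}\qquad\text{if }\deg\lambda=\ell ,
\]
and this bound passes to mixtures. The sum of $(\dim\lambda)^2$ over $\lambda\in\mathcal R$ of degree $\ell$ is at most $d^{2\ell}$ in the full case and at most $(2ed/\ell)^{2\ell}$ in the spherical case. In either case, the assumption on $n$ yields
\[
\|\rho_\ell-\rho_{\ell-1}\|_\infty\le(\ell/d)^{(B+1)\ell}.
\]
These bounds decrease by a factor of at least two at each step. Summing them and using $\rho_0=1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polynomial}]
Take the least $n$ allowed in the full case of Lemma~\ref{lem:density}, and let $\mathcal E=\mathcal E_n$. Apply that lemma and \eqref{eq:represent} to the conditional law of $T_k$. The probability bound is \eqref{eq:event}.
\end{proof}

\subsection{Characteristic functions}

For a random matrix $V$ and a density $\rho$ on $O(d)$, write
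\[
\Phi_V(M)=\E e^{\ii\sqrt d\ip MV},\qquad
\Phi_\rho(M)=\E\bigl[e^{\ii\sqrt d\ip MR}\rho(R)\bigr].
\]
In this subsection $N$ is an integer, and
\begin{equation}\label{eq:N}
\log^3d\le N\le d/\log^{25}d,\qquad\tau=N\log^2d,\qquad\Gamma=\frac{s}{N\log d}.
\end{equation}
Then $\tau\le s$ and $\Gamma\ge(d/N)^{1/2}$. Fix an even integer $t\in[N\log^3d,2N\log^3d]$.

\begin{lemma}[Low frequencies]\label{lem:low}
Let $V$ satisfy the assumptions of Lemma~\ref{lem:density}, and let $\fro M^2\le10\tau$. In the spherical case, assume also that $M$ has rank at most one. Then $|\Phi_V(M)-\Phi_{\rho_N}(M)|\le e^{-N}$.
\end{lemma}

\begin{proof}
Expand the exponential through degree $t-1$. By \eqref{eq:represent}, the polynomial part has the same expectation under the law of $V$ and under $\rho_t$. So does the bound $(\sqrt d\ip Mg)^t/t!$ on the remainder. Since $\rho_t\le2$, \eqref{eq:haar-moment} gives
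\[
|\Phi_V(M)-\Phi_{\rho_t}(M)|\le4(C\tau/t)^{t/2}\le e^{-2N}.
\]
Finally, $\|\rho_t-\rho_N\|_\infty\le e^{-2N}$.
\end{proof}

\begin{lemma}[Decay for the comparison law]\label{lem:haar}
Let $\rho$ be a polynomial of degree at most $N$ with $|\rho|\le2$ on $O(d)$. If $\fro M^2\ge\tau$, then $|\Phi_\rho(M)|\le e^{-N}$.
\end{lemma}

\begin{proof}
Write $R=R_1DR_2$ with independent Haar matrices $R_1,R_2$. Given $R_1$ and $R_2$, the function $\rho(R)$ is a multilinear polynomial of degree at most $N$ in the signs, with coefficients bounded by $2$. Let $a_i$ and $r_i$ be the rows of $R_1^\top M$ and $R_2$. Averaging over the signs gives
\[
|\Phi_\rho(M)|\le2\sum_{|S|\le N}\E\prod_{i\notin S}\bigl|\cos\bigl(\sqrt d\ip{a_i}{r_i}\bigr)\bigr| .
\]
By invariance and Lemma~\ref{lem:spread}, $R_1^\top M$ is spread except with probability $e^{-s}$. When it is spread, some set $I$ of at most $d/4$ light rows carries at least $\fro M^2/8$. Hence
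\[
\sum_{i\in I\setminus S}\min\{\|a_i\|^2,1\}\ge\tfrac18\min\{\fro M^2,s\}-N\ge\tau/10 .
\]

Reveal the $r_i$ for $i\in I\setminus S$ in order. The earlier rows span a uniformly random subspace of dimension at most $d/4$. Except with probability $e^{-cd}$, the component of $a_i$ orthogonal to this subspace has length at least $\|a_i\|/2$. In that case \eqref{eq:cos-sphere} bounds the conditional mean of the $i$th factor by $\exp(-c\min\{\|a_i\|^2,1\})$. Altogether,
\[
|\Phi_\rho(M)|\le2(d+1)^N\bigl(e^{-s}+de^{-cd}+e^{-c\tau}\bigr)\le e^{-N}.\qedhere
\]
\end{proof}

To obtain decay for chains, let $\eta_1,\dots,\eta_d$ be independent \emph{lazy signs}, equal to $0$ with probability $3/4$ and to each of $\pm1$ with probability $1/8$. Write $\eta_I$ for the vector $\eta$ with its entries outside $I$ set to zero. For real $w$,
\[
|\cos w|\le\tfrac12(1+\cos^2w)=\E e^{2\ii\eta_1w}.
\]
Suppose that $D$ is independent of $V'$, and let $a_i$ and $v_i$ be the rows of $M$ and $V'$. For every set $I$ of rows,
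\begin{equation}\label{eq:lazy}
|\Phi_{DV'}(M)|\le\E\prod_{i\in I}\bigl|\cos\bigl(\sqrt d\ip{a_i}{v_i}\bigr)\bigr|
\le\E_\eta\,\Phi_{V'}\bigl(2\diag(\eta_I)M\bigr).
\end{equation}

Let $\beta_n(b)$ be the supremum of $|\Phi_V(M)|$ over chains $V$ of length $n$ and matrices $M$ with $\tau\le\fro M^2\le b$. In the spherical case, restrict $M$ to rank one. This quantity is nonincreasing in $n$.

\begin{lemma}[Frequency descent]\label{lem:descent}
In both cases, $\beta_{n+2}(\Gamma b)\le\beta_n(b)+2e^{-N}$ for every $b\ge10\tau$.
\end{lemma}

\begin{proof}
Only the range $b<\fro M^2\le\Gamma b$ needs proof. Write the chain as $V=UD'ADV'$, where $V'$ is a chain of length $n$. Then
\[
\ip MV=\ip{M_1}{DV'},\qquad M_1=A^\top D'U^\top M .
\]
Except with probability $e^{-s}\le e^{-N}$, the matrix $M_1$ is spread. Condition on such a $D'$. Each light row has squared norm at most $b/(N\log d)$, and together they carry at least $b/2$. Choose a set $I$ of light rows whose squared norms sum to a number in $[b/5,b/4]$.

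The matrix $M_2=2\diag(\eta_I)M_1$ always satisfies $\fro{M_2}^2\le b$, and its rank is at most that of $M$. The mean of $\fro{M_2}^2$ is at least $b/5$. By Chernoff's inequality, $\fro{M_2}^2\ge b/10\ge\tau$ except with probability $e^{-N\log d/160}\le e^{-N}$. Now apply \eqref{eq:lazy}.
\end{proof}

Let $n_0$ be the least length allowed in Lemma~\ref{lem:density}. Lemmas~\ref{lem:low} and~\ref{lem:haar} give $\beta_{n_0}(10\tau)\le2e^{-N}$. Hence, in both cases,
\begin{equation}\label{eq:iterate}
\beta_{n_0+2j}(10\tau\Gamma^j)\le(2j+2)e^{-N}\qquad(j\ge0).
\end{equation}

\begin{proposition}\label{prop:full}
Let $V$ be a mixture of chains of length $n\ge CB\log d/\log(d/N)$. There is a probability density $\rho$ with $\|\rho-1\|_\infty\le d^{-B}$ such that
\begin{equation}\label{eq:bias}
|\Phi_V(M)-\Phi_\rho(M)|\le e^{-N/2}\qquad\text{whenever }\fro M\le d^B .
\end{equation}
Also, $|\Phi_V(M)|\le e^{-N/2}$ whenever $\sqrt\tau\le\fro M\le d^B$.
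\end{proposition}

\begin{proof}
Take $\rho=\rho_N$ in the full case. Note that $\log(d/t)$ and $\log\Gamma$ are both at least $\frac12\log(d/N)$. For $\fro M^2\le\tau$, use Lemma~\ref{lem:low}. For larger $M$, use Lemma~\ref{lem:haar} and \eqref{eq:iterate} with $j=\lceil2B\log d/\log\Gamma\rceil$.
\end{proof}

When $N$ is close to $d$, this uses an unbounded number of stages. For a single input we can avoid that loss. Fix a subspace $W$ of $\mathbb F_2^{\log_2d}$ of size $p\in[\log^6d,2\log^6d)$, and call its cosets \emph{blocks}. A unit vector $x$ is \emph{nonresonant} if
\[
\prod_{i\in\mathcal B}\bigl|\cos(\omega\sqrt d\,x_i)\bigr|\le\frac12
\qquad\text{for every block $\mathcal B$ and every }\omega\in[1,2d^B].
\]

\begin{lemma}\label{lem:nonresonant}
If $j\ge CB$ and $u$ is a unit vector, then $T_ju$ is nonresonant with probability at least $1-e^{-\log^2d}$.
\end{lemma}

\begin{proof}
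Apply Proposition~\ref{prop:full} with $N_0=\lceil\log^3d\rceil$ in place of $N$ and $B+1$ in place of $B$. This requires a length $n\le CB$. Let $V$ have the law of $T_j$ given $\mathcal E_n$. For fixed $\mathcal B$ and $\omega$, the expectation of the product above is at most $\E_\eta\Phi_V(2\omega\eta_{\mathcal B}u^\top)$.

Except with probability $e^{-p/32}$, we have $\|\eta_{\mathcal B}\|^2\ge p/8$. The frequency $2\omega\eta_{\mathcal B}u^\top$ then has norm between $\sqrt{N_0}\log d$ and $d^{B+1}$. So the expectation is at most $2e^{-N_0/2}$. The product is $d$-Lipschitz in $\omega$. Apply Markov's inequality at level $1/4$, and take a union bound over the blocks and over a grid of spacing $1/(4d)$. Together with \eqref{eq:event}, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:single}
Let $x$ be nonresonant. Let $V=V_0HD$, where $V_0$ is a chain of length $n\ge CB$ with $U'=I$. There is a probability density $\rho$ with $\|\rho-1\|_\infty\le d^{-B}$ such that \eqref{eq:bias} holds for all $M$ of the form $wx^\top$.
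\end{proposition}

\begin{proof}
The matrix $V$ is a mixture of chains. Take $\rho=\rho_N$ in the spherical case. Since $10\tau\Gamma^2\ge8pd$, Lemmas~\ref{lem:low} and~\ref{lem:haar}, with \eqref{eq:iterate} for $j=2$, settle the range $\|w\|^2\le8pd$. By Lemma~\ref{lem:haar}, it remains to prove
\[
|\Phi_V(wx^\top)|\le4e^{-N}\qquad\text{for }8pd\le\|w\|^2\le d^{2B}.
\]

Write $\ip w{Vx}=\ip y{D^{(0)}HDx}$. By Lemma~\ref{lem:spread}, the vector $y=A_1^\top D^{(1)}\cdots U^\top w$ is spread except with probability $e^{-N}$. Condition on such a $y$. One of the $p$ cosets of $W^\perp$ contains a set $I$ of light coordinates that carries at least $\|w\|^2/(2p)$. By \eqref{eq:lazy},
\begin{equation}\label{eq:block-product}
|\Phi_{D^{(0)}HD}(yx^\top)|\le\E_\eta\prod_i\cos(\sqrt d\,z_ix_i),
\qquad z=Hv,\quad v=2\diag(\eta_I)y .
\end{equation}
Since $v$ is supported on a coset of $W^\perp$, the modulus $|z_i|$ is constant on each block. It is at most $2d^B$.

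By Chernoff's inequality, $\|v\|^2\ge\|w\|^2/(4p)\ge2d$ except with probability $e^{-s/(64p)}\le e^{-N}$. When this holds, $\|v\|_\infty^2\le16p\|v\|^2/s$. Condition on the support of $\eta$. The signs of its nonzero entries are still independent, so \eqref{eq:net} gives
\[
\Prob\bigl(\|z\|_{(2Np)}>\|v\|/2\bigr)\le(5d)^{2Np}e^{-s/(512p)}\le e^{-N}.
\]
Outside these events, at least $2Np$ coordinates satisfy $|z_i|\ge1$. Indeed, otherwise $\|v\|^2=\|z\|^2\le\|v\|^2/4+d$, which contradicts $\|v\|^2\ge2d$. These coordinates fill at least $2N$ blocks. Nonresonance now bounds the product in \eqref{eq:block-product} by $4^{-N}$.
\end{proof}

\subsection{Proofs of the distributional bounds}

\begin{lemma}\label{lem:invert}
Consider an observer with $m$ measurements and noise $\sigma=d^{-B}$, whose matrices all lie in a linear space $\mathcal M$. Let $m\log^3d\le N\le d$, and let $\rho$ be a probability density with $\|\rho-1\|_\infty\le d^{-B-2}$. Suppose that a random $V\in O(d)$ satisfies
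\[
|\Phi_V(M)-\Phi_\rho(M)|\le e^{-N/2}\qquad\text{for }M\in\mathcal M,\ \fro M\le d^{B+2}.
\]
Then the transcripts under $V$ and $R$ are within $2d^{-B-2}$ in total variation.
\end{lemma}

\begin{proof}
Fix a possible transcript $y\in\R^m$. It determines the matrices $M_1,\dots,M_m$. Given $g$, the transcript density at $y$ is the product of the $\mathcal N(0,\sigma^2)$ densities at $y_j-\sqrt d\ip{M_j}g$. Its average over $V$ is therefore
\[
(2\pi)^{-m}\int_{\R^m}e^{-\ii\ip\xi y-\sigma^2\|\xi\|^2/2}\,\Phi_V\Bigl(\sum_j\xi_jM_j\Bigr)\,d\xi ,
\]
and the same formula holds for $\rho$.

For $\|\xi\|\le d/\sigma$, the hypothesis applies. For larger $\xi$, the Gaussian factor is at most $e^{-d^2/4}e^{-\sigma^2\|\xi\|^2/4}$. The two transcript densities thus differ everywhere by at most $3\sigma^{-m}e^{-N/2}$.

Since $|\sqrt d\ip{M_j}g|\le d$, either transcript lies in $[-2d,2d]^m$ except with probability $2me^{-d^2/2}$. Their total variation distance is therefore at most
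\[
3(4d/\sigma)^me^{-N/2}+2me^{-d^2/2}\le d^{-B-2}.
\]
Replacing $\rho$ by $1$ costs at most another $d^{-B-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take $N=\lceil m\log^3d\rceil$. It satisfies \eqref{eq:N}, and $\log(d/N)\ge\frac12\log(d/m)$. Condition on $\mathcal E_n$, where $n$ is the least length allowed in Proposition~\ref{prop:full} with exponent $B+2$. Lemma~\ref{lem:invert} and \eqref{eq:event} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coordinates}]
Take the same $N$. Write $T_k=V_0HD_{j+1}T_j$, where both $T_j$ and $V_0$ have at least a sufficiently large multiple of $B$ stages. Use exponent $B+3$ in Lemma~\ref{lem:nonresonant} and Proposition~\ref{prop:single}. Except with probability $2e^{-\log^2d}$, the vector $x=T_ju$ is nonresonant and $V_0$ is conditionally a chain of the required length with $U'=I$.

Condition on these data. Apply Lemma~\ref{lem:invert}, with noise $\sigma=d^{-B-1}$, to the measurements $(Q^\top e_i)x^\top$. The vectors $Rx$ and $Ru$ have the same law. After averaging, we find that $X+\sigma G$ and $Y+\sigma G'$ are within $d^{-B-1}$ in total variation, where $G$ and $G'$ are independent standard Gaussian noises in $\R^m$.

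Couple the two sums optimally, and then sample $(X,G)$ and $(Y,G')$ conditionally on their sums. If the sums agree, then $\|X-Y\|\le\sigma(\|G\|+\|G'\|)$. This is at most $d^{-B}$ except with probability $e^{-d}$. The coupling claim follows.

Both vectors have norm at most $\sqrt d$, so $W_1(X,Y)\le3\sqrt d\,d^{-B}$. For convex sets, put $\epsilon=d^{-B}$. The density of $Y$ is a nonincreasing function of $\|y\|$. Adding the segment $[-\epsilon,\epsilon]e_i$ to a convex set adds length at most $2\epsilon$ on each line parallel to $e_i$. It therefore adds probability at most $2\epsilon$ times the density of $Y_i$ at zero, which is at most $1$. The same bound holds for the loss when the set is eroded by this segment. Applying this in all $m$ directions and using the coupling gives
\[
\Conv(X,Y)\le(2m+1)d^{-B}.
\]
Replacing $B$ by $B+2$ completes the proof.
\end{proof}

\section{Negative results: too many coordinates or too few stages}\label{sec:negative}

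The range of $m$ in Theorem~\ref{thm:coordinates} is optimal up to logarithmic factors. For fixed $B$, the number of stages in Theorem~\ref{thm:polynomial} is optimal up to a constant factor.

\begin{theorem}\label{thm:negative}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix $k$. If $5kd/\log_2d\le m\le d$, then $\Conv(X,Y)\ge\frac12-o(1)$ as $d\to\infty$, uniformly in $u$ and $Q$.
\item Let $t\in[2,d]$ be even, and let $\mathcal E$ be an event determined by the signs, with $\Prob(\mathcal E)\ge1-1/d$. Suppose that $\E[f(T_k)\mid\mathcal E]\le2\E f(R)$ for every nonnegative polynomial $f$ of degree at most $t$. Then
\[
k\ge\frac{\log d-C}{2+\log(d/t)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) As in the negative result of \cite{ZM}, we use the finite support. Let $\mathcal K_1$ be the centered ball of squared radius $m+\sqrt m\log m$. Let $\mathcal K_2$ be the convex hull of the possible values of $X$ that lie in $\mathcal K_1$; there are at most $2^{kd}$ such values. The two sets have the same probability under $X$. The variable $\|Y\|^2$ has mean $m$ and variance at most $2m$, so $\Prob(Y\in\mathcal K_1)\to1$.

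If $y\in\mathcal K_2$, then some vertex $x$ satisfies $\ip xy\ge\|y\|^2$. If also $\|y\|^2\ge m-\sqrt m\log m$, then the angle $\theta$ between $x$ and $y$ is acute and $\sin^2\theta\le2\log m/\sqrt m$. A cap of angular radius $\theta\le\pi/2$ in $S^{m-1}$ has measure at most $\sin^{m-1}\theta$. The direction of $Y$ is uniform, so
\[
\Prob(Y\in\mathcal K_2)\le o(1)+2^{kd}\Bigl(\frac{2\log m}{\sqrt m}\Bigr)^{(m-1)/2}=o(1).
\]
One of the two sets therefore has discrepancy at least $\frac12-o(1)$.

(ii) Let $T$ and $T'$ be copies of $T_k$, with corresponding events $\mathcal E$ and $\mathcal E'$. Put $Z=\ip T{T'}\mathbf 1_{\mathcal E\cap\mathcal E'}$. If the copies are independent, the hypothesis and \eqref{eq:haar-moment} give $\|Z\|_{L^t}\le C\sqrt t$.

Now let corresponding signs in the two copies have correlation $q=\sqrt{t/d}$. By multilinearity, $\E\ip T{T'}=dq^k$. Since $|\ip T{T'}|\le d$, the mean of $Z$ under this law is at least $dq^k-2$.

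The density $F$ of the correlated law with respect to the independent law satisfies $\|F\|_{L^1}=1$ and $\|F\|_{L^2}^2=(1+q^2)^{kd}\le e^{kt}$. Interpolation gives $\|F\|_{L^{t/(t-1)}}\le e^k$. By H\"older's inequality,
\[
dq^k-2\le Ce^k\sqrt t .
\]
Thus $(e/q)^k\ge c\sqrt d$, which is the claim.
\end{proof}

\section{Scope and implications of the distributional results}\label{sec:implications}

\subsection{Transfer to algorithms}

\paragraph{Quantized coordinates}
Apply a scalar quantizer with at most $J$ thresholds to each coordinate of $X$ and $Y$. When the coupling of Theorem~\ref{thm:coordinates} succeeds, the outputs can differ only if a coordinate of $Y$ is within $d^{-B}$ of a threshold. The two quantized strings are therefore within $(2mJ+1)d^{-B}$ in total variation. With a bounded number of stages, this covers $d/\log^{30}d$ coordinates at $O(\log d)$ bits each, with no added noise.

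\paragraph{Sketches of many vectors}
Let $U$ have $r$ orthonormal columns and suppose that $mr\le d^{1-\varepsilon}$. The entries of $\sqrt d\,QT_kU$ are $mr$ linear measurements. Theorem~\ref{thm:adaptive} and the coupling argument above match this entire sketch to $\sqrt d\,QRU$, with error and failure probability $d^{-B}$, after $O(B/\varepsilon)$ stages. In particular, all singular values of the two sketches then agree to within $d^{-B}$.

\paragraph{Quantum queries}
Consider a quantum algorithm that makes $q$ adaptive queries to an orthogonal matrix or its transpose. Its acceptance probability is a polynomial of degree at most $2q$ in the matrix entries. By Theorem~\ref{thm:polynomial}, after $O(B/\varepsilon)$ stages its advantage in distinguishing $T_k$ from $R$ is at most $2d^{-B}$ for all $q\le d^{1-\varepsilon}$. This is a real, information-theoretic version of the proposal in \cite{JLS}, with nearly the largest possible number of queries.

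\subsection{Limits and questions}

We do not know the least number of stages for which $d^{1-o(1)}$ coordinates converge jointly. Nor do we know whether a fixed number of stages reaches the order $d/\log d$ in Theorem~\ref{thm:negative}. Finally, the lower bound on stages concerns relative error for polynomials. It leaves open whether $O(B)$ stages suffice in Theorem~\ref{thm:adaptive} throughout its range of $m$.

\appendix

\section{Auxiliary details}\label{app:aux}

\subsection{Incoherence}

\begin{proof}[Proof of Lemma~\ref{lem:incoherent}]
We use two published estimates. Rudelson and Vershynin \cite[Section~3]{RV} prove that, for $x_1,\dots,x_d\in[-1,1]^d$, independent signs $\epsilon_i$ and $r\le d$,
\[
\E\max_{|S|\le r}\Bigl\|\sum_i\epsilon_ix_{i,S}x_{i,S}^\top\Bigr\|
\le C\sqrt r\,\log^2d\ \max_{|S|\le r}\Bigl\|\sum_ix_{i,S}x_{i,S}^\top\Bigr\|^{1/2},
\]
where $x_{i,S}$ is the restriction of $x_i$ to $S$. Also, a convex $a$-Lipschitz function of independent signs exceeds its mean by $b$ with probability at most $e^{-b^2/(8a^2)}$ \cite[Theorem~6.10]{BLM}.

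Let $A=HDH$ and take the $x_i$ to be the rows of $\sqrt d\,H$. The first estimate shows that $\max_{|S|\le r}\|A_{S,S}\|$ has mean at most $C\sqrt{r/d}\,\log^2d$. This maximum is a convex function of the signs. It is $\sqrt{r/d}$-Lipschitz, since $\|Hv\|_\infty\le\sqrt{r/d}$ for every $r$-sparse unit vector $v$. It is therefore at most $\frac12K\sqrt{r/d}$ for all $r$, except with probability $de^{-cK^2}$. Applying this to $S\cup S'$ gives the first condition in \eqref{eq:incoherent}.

The matrix $(A_{ij}^2)$ is a convolution on $\mathbb F_2^{\log_2d}$, with eigenvalues $d^{-1}\sum_i\epsilon_i\epsilon_{i+y}$. Subtracting $1/d$ from all entries removes the eigenvalue for $y=0$. For $y\ne0$, the eigenvalue is $2/d$ times a sum of $d/2$ independent signs. By Hoeffding's inequality, the second condition fails with probability at most $2de^{-K^2/4}$.
\end{proof}

\subsection{Spreading}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
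Let $x$ be a unit vector and put $r=\lfloor d/(400K^2)\rfloor\ge s$. Write $x=x'+x''$, where $x'$ contains the $r$ entries largest in absolute value. Then $\|ADx'\|_{(s)}\le1/20$ by \eqref{eq:incoherent}. Since $\|x''\|_\infty^2\le1/r$, \eqref{eq:net} gives
\[
\Prob\bigl(\|ADx''\|_{(s)}>1/20\bigr)\le(5d)^se^{-r/3200}\le e^{-3s}.
\]
Thus $\E\|ADx\|_{(s)}^{2s}\le100^{-s}+e^{-3s}\le2e^{-3s}$.

Now normalize $M$ so that $\fro M=1$, and let $Z$ be the sum of the $s$ largest squared row norms of $ADM$. Then $Z\le\sum_j\|ADMe_j\|_{(s)}^2$. Jensen's inequality with the weights $\|Me_j\|^2$ gives $\E Z^s\le2e^{-3s}$. Hence $\Prob(Z>1/2)\le e^{-s}$. Fewer than $s$ rows can fail to be light, so $ADM$ is spread whenever $Z\le1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AilonChazelle}
N.~Ailon and B.~Chazelle.
The fast Johnson--Lindenstrauss transform and approximate nearest neighbors.
\emph{SIAM J. Comput.}, 39:302--322, 2009.

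\bibitem{Andoni}
A.~Andoni, P.~Indyk, T.~Laarhoven, I.~Razenshteyn, and L.~Schmidt.
Practical and optimal LSH for angular distance.
In \emph{NeurIPS}, 2015.

\bibitem{BaerHaah}
T.~Baer and J.~Haah.
Random unitary circuits with constant spectral gap.
arXiv:2607.20919, 2026.

\bibitem{BenBasat}
R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, and S.~Vargaftik.
Quantizing with randomized Hadamard transforms: Efficient heuristic now proven.
arXiv:2605.06014, 2026.

\bibitem{Bentkus}
V.~Bentkus.
A Lyapunov-type bound in $\R^d$.
\emph{Theory Probab. Appl.}, 49:311--323, 2005.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{DuChengMa}
Z.~Du, S.~Cheng, and X.~Ma.
Low-depth random unitaries without ancillae.
arXiv:2609.06528, 2026.

\bibitem{Halasz}
G.~Hal\'asz.
Estimates for the concentration function of combinatorial number theory and probability.
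\emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{JLS}
Z.~Ji, Y.-K.~Liu, and F.~Song.
Pseudorandom quantum states.
In \emph{CRYPTO}, 2018.

\bibitem{KKS}
J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi.
On the probability that a random $\pm1$-matrix is singular.
\emph{J. Amer. Math. Soc.}, 8:223--240, 1995.

\bibitem{KrahmerWard}
F.~Krahmer and R.~Ward.
New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property.
\emph{SIAM J. Math. Anal.}, 43:1269--1281, 2011.

\bibitem{MaHuang}
F.~Ma and H.-Y.~Huang.
How to construct random unitaries.
In \emph{STOC}, 2025.

\bibitem{MPSY}
T.~Metger, A.~Poremba, M.~Sinha, and H.~Yuen.
Simple constructions of linear-depth $t$-designs and pseudorandom unitaries.
In \emph{FOCS}, 2024.

\bibitem{Nakata}
Y.~Nakata, C.~Hirche, M.~Koashi, and A.~Winter.
Efficient quantum pseudorandomness with nearly time-independent Hamiltonian dynamics.
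\emph{Phys. Rev. X}, 7:021006, 2017.

\bibitem{PSV}
N.~S.~Pillai, A.~Smith, and V.~Vaikuntanathan.
On the pseudo-mixing of Kac's walk.
arXiv:2608.17374, 2026.

\bibitem{RV}
M.~Rudelson and R.~Vershynin.
On sparse reconstruction from Fourier and Gaussian measurements.
\emph{Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem{SunXu}
M.~Sun and Z.~Xu.
Hadamard transforms for dimension reduction.
arXiv:2610.25762, 2026.

\bibitem{TFKW}
M.~Tomamichel, S.~Fehr, J.~Kaniewski, and S.~Wehner.
A monogamy-of-entanglement game with applications to device-independent quantum cryptography.
\emph{New J. Phys.}, 15:103002, 2013.

\bibitem{Tropp}
J.~A.~Tropp.
Improved analysis of the subsampled randomized Hadamard transform.
\emph{Adv. Adapt. Data Anal.}, 3:115--126, 2011.

\bibitem{DRIVE}
S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and M.~Mitzenmacher.
DRIVE: One-bit distributed mean estimation.
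In \emph{NeurIPS}, 2021.

\bibitem{Zhai}
A.~Zhai.
A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate.
\emph{Probab. Theory Related Fields}, 170:821--845, 2018.

\bibitem{ZM}
T.~Zilca and G.~Mendelson.
Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions.
arXiv:2604.23418, 2026.

\end{thebibliography}

\end{document}
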